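\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Pc}{\mathcal P}

\title{On the Optimal Distribution of First-Order Computation\\ in Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suboptimal model predictive control (MPC) trades closed-loop cost for computation. Existing analyses bound this cost for particular schemes. We determine the best worst-case cost that any scheme can achieve with a given schedule of computation. We consider input-constrained linear-quadratic problems of unrestricted dimension and dual condition number $\kappa$, and charge the controller for evaluating the dynamics, their adjoint and the projection on the input set. The plant is excited once, by its initial state or by a disturbance announced in advance. For every schedule that stays above a constant floor, the minimax excess cost over nondegenerate problems is $q^{2n}$ up to a factor polynomial in $n$. Here $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $n$ is an explicit function of the schedule and the preview. Without nondegeneracy, the exponent is determined within a factor of two. For regulation, the optimal scheme does half of its planning before the first input. It then makes one backward sweep per sample, over a horizon that loses one stage every two samples. With a preview of at least $n$ samples, the budget needed per sample falls from quadratic to at most linear in $n$.
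\end{abstract}

\section{Introduction}

A model predictive controller must return an input within one sampling period, whether or not its optimization problem has been solved. Real-time iterations \cite{diehl} and time-distributed optimization \cite{liao} meet this deadline by spreading the solver's work over several periods. The designer then has to choose how far to predict, how many iterations to run, and how both should change during a transient.

Karapetyan, Balta, Iannelli and Lygeros \cite{source} posed this as the problem of distributing a limited budget over time. They bounded the additional closed-loop cost, or \emph{incurred suboptimality}, of the projected gradient method under a schedule fixed in advance, and proposed a diminishing prediction horizon to save computation. Their later bound \cite{followup} vanishes as the number of iterations grows. Related work certifies iteration counts \cite{richter}, tunes design parameters numerically \cite{codesign}, or allocates the iterations of a given tracking method online \cite{musavi}. These results concern specific algorithms, so they cannot tell whether another algorithm would make better use of the same budget. Lower bounds over all algorithms are available for a single linear system \cite{nemirovski,dem,shamir}, but they involve neither a horizon nor a sequence of deadlines.

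In this work, we solve the budget distribution problem in a first-order oracle model. One unit of computation covers one stage of the prediction, so that $\ell$ gradient iterations with horizon $N$ cost $N\ell$ units. The controller may spend $W_k$ units at time $k$. At time $0$ it learns of an excitation that acts at time $\tau$; the case $\tau=0$ is regulation from an initial state. Define
\begin{equation}\label{eq:C}
C_k(n):=\sum_{t\ge0}\bigl(n-|t-\tau|-(t-k)_+\bigr)_+,\qquad
n(W):=\max\Bigl\{n\in\mathbb N:\ \sum_{i=0}^kW_i\ge C_k(n)\ \ \forall k\ge0\Bigr\}.
\end{equation}
We make three contributions, for the problem classes of Definition~\ref{def:class}.

First, no controller has worst-case incurred suboptimality below $q^{2n(W)}$, up to a factor polynomial in $n(W)$ (Theorem~\ref{thm:lower}). The worst case is taken over all dimensions. The controller may be randomized, use unlimited memory and arithmetic, and make any fixed number of evaluations offline.

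Second, if $W_k$ never drops below a constant of the class, an explicit controller attains $O(q^{2n(W)})$ on nondegenerate problems (Theorem~\ref{thm:upper}). These include unstable plants with active polyhedral constraints under strict complementarity. Without nondegeneracy, we obtain at least half of this exponent.

Third, we read off the optimal schedules. For $\tau=0$, one schedule minimizes, to leading order, the work done up to every time of the transient simultaneously, and it is realized by a linearly diminishing horizon (Corollary~\ref{cor:dim}). Distributing the work over time halves the peak budget in this case, and no scheme can save more. With a preview $\tau\ge n$, it reduces the peak by a factor of order $\tau$ (Corollary~\ref{cor:const}).

Several ingredients come from earlier work. Dualizing the dynamics is standard \cite{richterdual}, and dual iterates of growing finite support were used for constrained infinite-horizon problems in \cite{skj}. The evaluation of an offline iteration along anti-diagonals is due to \cite{lql,lcl}. The lower bounds in those two papers concern missing predictions, whereas ours concerns missing computation. It uses resisting oracles \cite{nemirovski} and random rotations \cite{dem,shamir}, together with a determinant potential; a potential of that type was used for eigenvector computation in \cite{sar}.

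\emph{Notation}: $\mathbb N$ includes $0$, $(a)_+=\max\{a,0\}$, and $\mathbf 1[\cdot]$ is the indicator. We write $\|x\|_Q^2=x^\top Qx$, and $\Pi_{\mathcal A}$ for the Euclidean projection on a closed convex set $\mathcal A$. The space of square-summable vector sequences indexed by $\mathbb N$ is $\ell^2$, and its norm is also denoted by $\|\cdot\|$.

\section{Problem Formulation and Preliminaries}

Given $\tau\in\mathbb N$ and $d\in\mathbb R^{n_x}$, consider
\begin{equation}\label{eq:plant}
x_0=\mathbf 1[\tau=0]\,d,\qquad x_{k+1}=Ax_k+Bu_k+\mathbf 1[k+1=\tau]\,d,\qquad u_k\in\U,
\end{equation}
where $\U\subseteq\mathbb R^{n_u}$ is closed, convex and contains the origin. The cost is
\[
J(u)=\tfrac12\sum_{k\ge0}\bigl(\|x_k\|_Q^2+\|u_k\|^2\bigr),\qquad Q\succ0.
\]
A general input weight is removed by a change of input coordinates. The infimum of $J$ is $J^\star$, and the incurred suboptimality of a closed-loop input sequence is $\Reg:=J(u)-J^\star$. If the origin is interior to $\U$, this benchmark is exact MPC with the Riccati terminal cost and a long enough horizon \cite{scokaert}.

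\begin{definition}\label{def:ctrl}
A \emph{controller with schedule} $W=(W_k)_{k\ge0}$, $W_k\in\mathbb N$, accesses $(A,B,\U)$ through the maps
\[
(x,u)\mapsto Ax+Bu,\qquad \lambda\mapsto(A^\top\lambda,B^\top\lambda),\qquad s\mapsto\Pi_\U[s].
\]
One \emph{unit} is one call of each map. The controller knows $Q$, $\tau$ and the problem class. It may spend $W_{\rm off}$ units before $d$ is revealed at time $0$, where $W_{\rm off}$ is arbitrary but independent of the dimension. At time $k$ it measures $x_k$, spends at most $W_k$ units and applies some $u_k\in\U$. All other computation, memory and randomness are free.
\end{definition}

For a sequence $\lambda\in\ell^2$ of multipliers of \eqref{eq:plant}, let
\begin{equation}\label{eq:stage}
\xi_t=Q^{-1}(\lambda_t-A^\top\lambda_{t+1}),\quad s_t=-B^\top\lambda_{t+1},\quad \nu_t=\Pi_\U[s_t],\quad \xi_t^+=A\xi_t+B\nu_t.
\end{equation}
Evaluating \eqref{eq:stage} for one $t$ costs one unit. The convex function $h(s)=\max_{u\in\U}\{\langle s,u\rangle-\frac12\|u\|^2\}$ has gradient $\Pi_\U$. The negative dual function and its gradient are
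\begin{equation}\label{eq:dual}
\Phi(\lambda)=\sum_{t\ge0}\bigl(\tfrac12\|\xi_t\|_Q^2+h(s_t)\bigr)-\langle\lambda_\tau,d\rangle,\qquad
[\nabla\Phi(\lambda)]_t=\xi_t-\xi_{t-1}^+-\mathbf 1[t=\tau]\,d,
\end{equation}
with $\xi_{-1}^+=0$.

\begin{definition}\label{def:class}
Fix $0<\mu<L$ and $r>0$, and write $\Sp=\operatorname{span}\U$. The class $\Pc$ consists of the problems, of any dimension, with $J^\star\le1$ and the following properties.
\begin{enumerate}[label=\roman*.]
\item For all $\lambda\in\ell^2$,
\[
\sum_t\bigl(\|\xi_t\|_Q^2+\|\Pi_\Sp s_t\|^2\bigr)\ge\mu\|\lambda\|^2,\qquad
\sum_t\bigl(\|\xi_t\|_Q^2+\|s_t\|^2\bigr)\le L\|\lambda\|^2.
\]
\item $\U$ contains every $u\in\Sp$ with $\|u\|\le r$.
\item $\Phi$ has a minimizer $\lambda^\star$. Within distance $r$ of $\lambda^\star$, it agrees with a $\mu$-strongly convex function $\tilde\Phi$ on $\ell^2$ whose gradient is $L$-Lipschitz.
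\end{enumerate}
The subclass $\Pc_0$ of \emph{nondegenerate} problems consists of those for which $\tilde\Phi$ can be chosen quadratic. We set
\[
\kappa=L/\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
\end{definition}

No horizon enters these constants. The next lemma, proved in the Appendix, shows that the classes cover the usual setting.

\begin{lemma}\label{lem:member}
Let $(A,B)$ be stabilizable, let the origin be interior to $\U$, and let $J^\star<\infty$. After scaling $d$ and $\U$ by a common factor, the problem belongs to $\Pc$ for some $(\mu,L,r)$. It belongs to $\Pc_0$ if $\Pi_\U$ is affine near each point $-B^\top\lambda_{t+1}^\star$, which for a polyhedron is strict complementarity.
\end{lemma}

From now on, $c,c_1,c_2,\dots$ and the constants in $O(\cdot)$ are positive and depend only on $(\mu,L,r)$, unless stated otherwise. The value of $c$ may change between occurrences. Property i implies that $\nabla\Phi$ is $L$-Lipschitz. Applied to sequences with one nonzero entry, it also gives
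\begin{equation}\label{eq:norms}
\mu I\preceq Q^{-1}\preceq LI,\qquad \|B\|^2\le L,\qquad \|A\|^2\le\kappa .
\end{equation}

\section{Closed-loop Properties}

\subsection{Optimal Control}

We mark the quantities \eqref{eq:stage} at $\lambda^\star$ with a star.

\begin{lemma}\label{lem:identity}
If $\lambda^\star$ minimizes $\Phi$, then $\nu^\star$ is the optimal input, $\xi^\star$ is its state trajectory, and $J^\star=-\Phi(\lambda^\star)$. Every admissible input satisfies $\Reg\ge\frac12\|u-\nu^\star\|^2$. If $u_k=\Pi_\U[\tilde s_k]$ for all $k$, then
\begin{equation}\label{eq:upperid}
\Reg\le\tfrac12\sum_k\bigl(\|x_k-\xi_k^\star\|_Q^2+\|\tilde s_k-s_k^\star\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\nabla\Phi(\lambda^\star)=0$ says that $(\xi^\star,\nu^\star)$ satisfies \eqref{eq:plant}. For every $\lambda$,
\[
\langle\nabla\Phi(\lambda),\lambda\rangle-\Phi(\lambda)=\tfrac12\sum_t\bigl(\|\xi_t\|_Q^2+\|\nu_t\|^2\bigr),
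\]
so $J(\nu^\star)=-\Phi(\lambda^\star)$. It suffices to treat inputs of finite cost, since the cost is finite whenever the right side of \eqref{eq:upperid} is. Let $e=x-\xi^\star$. Summation by parts, with $e_0=0$, gives $\sum_k\langle Q\xi_k^\star,e_k\rangle=-\sum_k\langle s_k^\star,u_k-\nu_k^\star\rangle$. Hence
\[
J(u)-J(\nu^\star)=\sum_k\Bigl(\tfrac12\|e_k\|_Q^2+\tfrac12\|u_k-\nu_k^\star\|^2+\langle\nu_k^\star-s_k^\star,u_k-\nu_k^\star\rangle\Bigr).
\]
The last term is nonnegative because $\nu_k^\star=\Pi_\U[s_k^\star]$. This proves optimality and the lower bound. For \eqref{eq:upperid}, add $\langle\tilde s_k-u_k,u_k-\nu_k^\star\rangle\ge0$ to the last two terms. The result is $\langle\tilde s_k-s_k^\star,u_k-\nu_k^\star\rangle-\frac12\|u_k-\nu_k^\star\|^2$, which is at most $\frac12\|\tilde s_k-s_k^\star\|^2$.
\end{proof}

\subsection{Suboptimal Control}

We need an iteration that approximates $\lambda^\star$, and an inexpensive feedback that keeps the plant near the resulting plan. Put $\theta=q$ for the class $\Pc_0$ and $\theta=1-\kappa^{-1/2}$ for the class $\Pc$.

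\begin{lemma}\label{lem:iter}
For each of the two classes there are coefficients $\alpha_{ji}$, depending only on $(\mu,L,r)$, such that the iterates
\begin{equation}\label{eq:iter}
\lambda^j=-\sum_{i<j}\alpha_{ji}\nabla\Phi(\lambda^i),\qquad j\in\mathbb N,
\end{equation}
satisfy $\|\lambda^j-\lambda^\star\|\le c\,\theta^j$ on the whole class. In particular, $\|\lambda^\star\|\le c$.
\end{lemma}

\begin{proof}
Property iii and convexity along rays give
\begin{equation}\label{eq:growth}
\Phi(\lambda)-\Phi(\lambda^\star)\ge\tfrac\mu2\,\|\lambda-\lambda^\star\|\min\{\|\lambda-\lambda^\star\|,r\}.
\end{equation}
Since $\Phi(0)-\Phi(\lambda^\star)=J^\star\le1$, this bounds $\|\lambda^\star\|$. Gradient descent from $0$ with step $1/L$ has optimality gap at most $L\|\lambda^\star\|^2/(2j)$ after $j$ steps \cite{accel}. By \eqref{eq:growth}, it reaches any prescribed distance from $\lambda^\star$ after a number of steps that is uniform over the class.

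Next we use a method with fixed coefficients whose query points on $\tilde\Phi$ obey
\begin{equation}\label{eq:fast}
\|y^j-\lambda^\star\|\le c_1\theta^j\|y^0-\lambda^\star\|.
\end{equation}
For quadratic $\tilde\Phi$, the Chebyshev iteration satisfies \eqref{eq:fast} with $c_1=2$ and $\theta=q$ \cite{accel}. For general $\tilde\Phi$, take the triple momentum method \cite{tm}, started at rest. Its output sequence satisfies a bound of the form \eqref{eq:fast}, with $\theta=1-\kappa^{-1/2}$ and a constant independent of the dimension. Its query points are obtained from the outputs by a linear filter with pole $\theta^2$, so they do as well. The result holds in $\ell^2$, because finitely many iterates, their gradients and $\lambda^\star$ span a finite-dimensional subspace.

Run gradient descent for enough steps to guarantee distance $r/(2c_1)$, and then switch to this method. By \eqref{eq:fast}, all later query points lie where $\nabla\Phi=\nabla\tilde\Phi$.
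\end{proof}

\begin{lemma}\label{lem:feedback}
There are $m\in\mathbb N$ and $\varepsilon_0>0$, depending only on $(\mu,L,r)$, with the following property. For every problem in $\Pc$ there is a linear map $\hat K$, which a controller can apply to a vector with $m-1$ units, such that whenever $\|\lambda-\lambda^\star\|\le\varepsilon_0$ the feedback
\begin{equation}\label{eq:law}
u_k=\Pi_\U\bigl[s_k(\lambda)+\hat K\bigl(x_k-\xi_k(\lambda)\bigr)\bigr]
\end{equation}
gives $\Reg\le c\|\lambda-\lambda^\star\|^2$.
\end{lemma}

\begin{proof}
By property ii, $\Pi_\U=\Pi_\Sp$ on the ball of radius $r$. After scaling the argument, one call therefore evaluates $\Pi_\Sp$.

Consider the auxiliary problem with $\tau=0$, initial state $e$ and input set $\Sp$. Its function \eqref{eq:dual} is $\frac12\langle\lambda,H\lambda\rangle-\langle\lambda_0,e\rangle$, with $\mu I\preceq H\preceq LI$. By Lemma~\ref{lem:identity}, its optimal cost is $\frac12\|e\|_P^2$, where $P$ is the leading block of $H^{-1}$, so $L^{-1}I\preceq P\preceq\mu^{-1}I$. Let $Ke$ be its first optimal input. The Bellman equation and $Q\succeq P/\kappa$ give
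\[
\|(A+BK)e\|_P^2\le(1-1/\kappa)\|e\|_P^2.
\]
Let $\hat Ke\in\Sp$ be the input $\nu_0$ obtained after $j$ gradient steps of size $1/L$ from zero on the auxiliary problem. The iterates vanish for $t\ge j$, so this costs at most $(j+1)^2$ units, and $\|\hat K-K\|\le\sqrt L\,(1-1/\kappa)^j/\mu$. Fix $j$ so large that $A+B\hat K$ contracts the $P$-norm by $\beta=1-1/(4\kappa)$, and put $m=(j+1)^2+1$.

Now let $e_k=x_k-\xi_k^\star$, so $e_0=0$. The argument of the projection in \eqref{eq:law} is $s_k^\star+\Delta_k+\hat Ke_k$, where
\[
\Delta_k=s_k(\lambda)-s_k^\star-\hat K\bigl(\xi_k(\lambda)-\xi_k^\star\bigr),\qquad\|\Delta\|\le c\|\lambda-\lambda^\star\|.
\]
Nonexpansiveness of $\Pi_\U$ and \eqref{eq:norms} give $\|e_{k+1}\|_P\le c_2\|e_k\|_P+c_2\|\Delta_k\|$ for all $k$, with $c_2\ge1$. If both $\|s_k^\star\|\le r/2$ and $\|\Delta_k+\hat Ke_k\|\le r/2$, then $\Pi_\U$ acts as $\Pi_\Sp$, and
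\[
\|e_{k+1}\|_P\le\beta\|e_k\|_P+c_2\|\Delta_k\|.
\]
The first of the two conditions fails for at most $4L\|\lambda^\star\|^2/r^2\le c_3$ values of $k$. For small $\varepsilon_0$, induction on $k$ shows that the second always holds and that
\[
\|e_k\|_P\le c_2(c_2/\beta)^{c_3}\sum_{i<k}\beta^{k-1-i}\|\Delta_i\|.
\]
Indeed, this bound at time $k$ gives $\|\Delta_k+\hat Ke_k\|\le c\varepsilon_0\le r/2$. Young's inequality now yields $\|e\|\le c\|\Delta\|$, and \eqref{eq:upperid} completes the proof.
\end{proof}

\section{Limits Imposed by the Budget}

We construct a time-invariant plant whose optimal inputs encode one linear system per prediction stage. All these systems have the same matrix, so one might hope to serve several stages with one call. The first lemma rules this out.

\subsection{Several Linear Systems with One Matrix}

Let $G$ be an unknown $D\times D$ orthogonal matrix. A \emph{forward} query returns $Gv$ for a chosen $v$, and a \emph{backward} query returns $G^\top v$. Consider an algorithm that makes some queries, receives orthonormal vectors $v_1,\dots,v_N$, makes further queries of which at most $M$ are forward, and returns $y_1,\dots,y_N$. Let $M'$ bound its total number of queries.

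\begin{lemma}\label{lem:volume}
Let $\rho\in(0,1)$. If the algorithm is deterministic and $D\ge2M'+3N$, there are $G$ and $v_1,\dots,v_N$ with
\begin{equation}\label{eq:volume}
\prod_{t=1}^N\|v_t-(I-\rho G)y_t\|\ge\tfrac12(1-\rho)^N\rho^{M+N}.
\end{equation}
If it is randomized, and $G$ and $(v_t)$ are independent and uniformly distributed, then \eqref{eq:volume} holds with probability at least $1/2$ once $D$ is large enough in terms of $(M',N,\rho)$.
\end{lemma}

\begin{proof}
Append the $N$ forward queries $y_1,\dots,y_N$. At any moment, the answers determine $G$ on a subspace $\mathcal D$; put $T=G\Pi_{\mathcal D}$. After its known component is removed, a query that is not redundant reveals unit vectors $f\perp\mathcal D$ and $g=Gf\perp G\mathcal D$. It replaces $T$ by $T'=T+gf^\top$. In a forward query $f$ is chosen and $g$ is new, and in a backward query the roles are reversed. Let $\mathcal E$ be the span of the earlier pairs, the chosen vector, and the $v_t$ once they are revealed.

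Against a deterministic algorithm, choose each new vector, and each $v_t$, orthogonal to the current $\mathcal E$. This uses at most $2(M'+N)+N$ dimensions. The pairs define a partial isometry, which extends to an orthogonal $G$ consistent with all the answers.

Once $V=[v_1\cdots v_N]$ is revealed, define
\[
X=(I-\rho T)^{-1}V,\qquad Z=(I-\Pi_{\mathcal D})X,\qquad\Gamma=Z^\top Z.
\]
The columns of $X$ and $Z$ lie in $\mathcal E$. Initially $TV=0$, so $\Gamma=I$. With $\eta=X^\top f=Z^\top f$, a query changes $X$ to
\[
X'=X+\rho(I-\rho T')^{-1}g\eta^\top .
\]
In a backward query $f\perp\mathcal E$, so $\eta=0$ and $\Gamma'=\Gamma$. In a forward query $g\perp\mathcal E$, so $T'g=0$ and
\[
Z'=Z-f\eta^\top+\rho g\eta^\top,\qquad\Gamma'=\Gamma-(1-\rho^2)\eta\eta^\top.
\]
The function $a\mapsto\det(\Gamma-a\eta\eta^\top)$ is affine. It is nonnegative at $a=1$, where the matrix is the Gram matrix of $Z-f\eta^\top$. Hence $\det\Gamma'\ge\rho^2\det\Gamma$. At the end $\det\Gamma\ge\rho^{2(M+N)}$, and by Hadamard's inequality the columns of $Z$ satisfy $\prod_t\|Z_t\|\ge\rho^{M+N}$. The appended queries put each $y_t$ in $\mathcal D$, so
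\[
Z_t=(I-\Pi_{\mathcal D})(I-\rho T)^{-1}\bigl(v_t-(I-\rho G)y_t\bigr).
\]
Since $\|(I-\rho T)^{-1}\|\le1/(1-\rho)$, we obtain \eqref{eq:volume} without the factor $\frac12$.

In the randomized case, let the implied constants depend on $(M',N,\rho)$. Conditionally on the seed and the history, each new vector is uniform on the unit sphere of a subspace of dimension at least $D-M'-N$. The same is true of each $v_t$, given the history before $V$ is revealed. The projection of such a vector on the preceding $\mathcal E$ has expected squared norm $O(1/D)$. By Markov's inequality, with probability $1-O(D^{-1/2})$ all these projections have norm at most $D^{-1/4}$. The matrices $X$, $Z$ and $(I-\rho T)^{-1}$ have norm at most $1/(1-\rho)$. On this event, the initial value of $\Gamma$ and its updates are therefore as above, up to errors $O(D^{-1/4})$. Thus $\det\Gamma\ge\rho^{2(M+N)}-O(D^{-1/4})$ at the end. The last step of the argument is unchanged, and \eqref{eq:volume} follows for large $D$.
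\end{proof}

\subsection{A Hard Family of Plants}

Scaling the state multiplies both forms in property i by a common factor and leaves all costs unchanged. We may therefore assume $\mu=(1-q)^2$ and $L=(1+q)^2$. Fix $n\ge1$ and a small constant $c_0>0$, depending only on $q$, and set
\[
\rho=q\Bigl(1-\frac1{2n}\Bigr),\quad\delta=\frac{c_0}n,\quad
\pi=\sum_{l=0}^{n-1}\rho^{2l},\quad
\sigma=\frac{(1-\rho)^2}{1+\delta^2(1+\pi)},\quad
\vartheta=\sqrt{\frac{1-q^2}{n}}.
\]
The state has blocks $p^{(-n)},\dots,p^{(n)},b^{(0)},\dots,b^{(n-1)},z,y$, and the input has blocks $a^{(0)},\dots,a^{(n-1)},w$. All blocks lie in $\mathbb R^D$. For an orthogonal matrix $O$, and with $p^{(n+1)}=b^{(n)}=0$, the dynamics are
\begin{equation}\label{eq:hard}
\begin{aligned}
p^{(i)}_{k+1}&=\rho\,p_k^{(i+1)}+\mathbf 1[i=-1]\,\delta w_k,&
z_{k+1}&=\sqrt\rho\,\bigl(w_k-Ow_k+\delta^2b_k^{(0)}\bigr),\\
b^{(i)}_{k+1}&=\rho\,b_k^{(i+1)}+\delta a_k^{(i)},&
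y_{k+1}&=\delta\bigl(w_k+(1-\rho)\sigma^{-1}b_k^{(0)}\bigr).
\end{aligned}
\end{equation}
The weight $Q$ is $\sigma^{-1}I$ on $z$ and $I$ on the other blocks. Let $\mathcal T\subseteq\{t\in\mathbb N:|t-\tau|<n\}$, let $(v_t)_{t\in\mathcal T}$ be orthonormal, and put $v_t=0$ for other $t$. The excitation $d$ equals $\vartheta v_t$ in block $p^{(t-\tau)}$ for $t\in\mathcal T$, and is zero elsewhere.

The shift register $p$ delivers a different right-hand side to each stage. The register $b$ lets earlier inputs act on that stage. The block $y$ ensures that every stage leads to the same matrix. We use two versions of the plant.
\begin{itemize}
\item[(A)] The input is unconstrained. Only $B$ depends on $O$.
\item[(B)] The input $w$ is replaced by $(w',w'')$. In \eqref{eq:hard}, $w$ becomes $\sqrt2\,w'$ and $Ow$ becomes $\sqrt2\,w''$, and $\U=\{w''=Ow'\}$. Only $\U$ depends on $O$.
\end{itemize}
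The isometry $w\mapsto(w,Ow)/\sqrt2$ identifies the admissible inputs and the costs of the two versions.

\begin{lemma}\label{lem:hard}
For small enough $c_0$, both versions belong to $\Pc_0$. Let $F=I-\rho O$ and $g_t=(I-\rho O^\top)^{-1}v_t$. Along the optimal trajectory, for $t\in\mathcal T$ and $0\le k<t\le k+n$,
\[
Fw_t+\delta^2b_t^{(0)}=-\omega_{t,t}\,g_t,\qquad a_k^{(t-k-1)}=\omega_{t,k}\,g_t .
\]
The scalars $\omega_{t,k}$, including those with $k=t$, do not depend on $O$ and satisfy $\omega_{t,k}\ge c\,n^{-9/2}\rho^{|t-\tau|+t-k}$.
\end{lemma}

\begin{proof}
\emph{Membership.} If $\delta$ is set to zero, the forms in property i split over the groups $p,b,z,y$. Each register contributes $\|(I-\rho E)\lambda\|^2$ for a contraction $E$, and $y$ contributes $\|\lambda\|^2$. The block $z$ contributes $(1-\rho)^2\|\lambda\|^2$ plus a term between $0$ and $4\rho\|\lambda\|^2$. So in both versions the forms have spectrum in $[(1-\rho)^2,(1+\rho)^2]$. This interval lies inside $[\mu,L]$ with a margin of at least $q(1-q)/n$. Restoring $\delta$ changes $A$, $B$ and $Q^{-1}$ by $O(\delta)$ in norm, which proves property i for small $c_0$. As $\U$ is a subspace, property ii holds and $\Phi$ is itself a quadratic with the properties required in iii. Finally, $J^\star\le J(0)\le\vartheta^2|\mathcal T|/(2(1-\rho^2))\le1$.

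\emph{Splitting the cost.} We group the terms of $J$ by the index $t$. The entries $p_k^{(t-k)}$ equal
\[
\mathbf 1[k\ge\tau]\,\vartheta\rho^{k-\tau}v_t+\mathbf 1[k>t]\,\delta\rho^{k-t-1}w_t .
\]
Up to a constant, they contribute $\frac12\delta^2\pi\|w_t\|^2+\delta\vartheta\chi_t\langle v_t,w_t\rangle$, where, for $t\in\mathcal T$,
\[
\chi_t=\sum_{k=\max\{\tau,t+1\}}^{t+n}\rho^{2k-\tau-t-1}\ge\rho^{|t-\tau|+1}.
\]
Put $\zeta_t=Fw_t+\delta^2b_t^{(0)}$. The identities $F=(1-\rho)I+\rho(I-O)$ and $\|Fw\|^2=(1-\rho)^2\|w\|^2+\rho\|w-Ow\|^2$ give
\[
(1+\delta^2\pi)\|w_t\|^2+\sigma^{-1}\|z_{t+1}\|^2+\|y_{t+1}\|^2=\sigma^{-1}\|\zeta_t\|^2+\gamma\|b_t^{(0)}\|^2,
\]
where $\gamma=\delta^2\frac{1-\rho}\sigma\bigl(\frac{1-\rho}\sigma-\delta^2\bigr)$ lies in $[0,1]$ for small $c_0$.

Write $a_{t,i}=a^{(i)}_{t-1-i}$ for $0\le i<\min\{t,n\}$. Then $b^{(l)}_{t-l}=\delta\sum_{i\ge l}\rho^{i-l}a_{t,i}$, and $\langle v_t,w_t\rangle=\langle g_t,\zeta_t-\delta^2b_t^{(0)}\rangle$. In the free variables $\zeta_t$ and $a_{t,i}$, the cost is a constant plus the sum over $t\ge0$ of
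\[
\frac{\|\zeta_t\|^2}{2\sigma}
+\frac12\sum_{i,j}(I+\delta^2\Lambda)_{ij}\langle a_{t,i},a_{t,j}\rangle
+\delta\vartheta\chi_t\Bigl\langle g_t,\ \zeta_t-\delta^3\sum_i\rho^ia_{t,i}\Bigr\rangle .
\]
Here $\Lambda\succeq0$ has size $\min\{t,n\}$ and entries
\[
0\le\Lambda_{ij}=\gamma\rho^{i+j}+\sum_{l=0}^{\min\{i,j\}}\rho^{i+j-2l}\le c_4\rho^{|i-j|},\qquad c_4=1+\frac1{1-q^2}.
\]

\emph{The minimizer.} It is given by
\[
\zeta_t=-\sigma\delta\vartheta\chi_t\,g_t,\qquad a_{t,i}=\delta^4\vartheta\chi_t\,\varphi_i\,g_t,\qquad\varphi=(I+\delta^2\Lambda)^{-1}(\rho^i)_i .
\]
In the norm $\max_i\rho^{-i}|x_i|$, the matrix $\delta^2\Lambda$ has norm at most $c_4n\delta^2$, which is at most $1/3$ for small $c_0$. The Neumann series then gives $\varphi_i\ge\rho^i/2$. Taking $i=t-k-1$ proves the claim.
\end{proof}

\subsection{Incurred Suboptimality}

\begin{theorem}\label{thm:lower}
For every $\tau$, every schedule $W$ and every controller with that schedule, there is a problem in $\Pc_0$ with
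\[
\mathbb E\,\Reg\ge c\,(n(W)+1)^{-9}\,q^{2n(W)},
\]
where the expectation is over the controller's randomness. The bound holds even if $A$ is disclosed and $\U=\mathbb R^{n_u}$. It also holds if both $A$ and $B$ are disclosed and $\U$ is an unknown subspace. For a deterministic controller, state dimension $O(n(n^2+\tau+W_{\rm off}))$ suffices, where $n=n(W)+1$.
\end{theorem}

\begin{proof}
Let $n=n(W)+1$, and let $k$ be the first time with $M:=\sum_{i\le k}W_i<C_k(n)$. Since $C_k(n)\le n^2$ and $C_k(n)$ is constant for $k\ge\tau+n$, we have $M<n^2$ and $k\le\tau+n$. Put
\[
n_t=n-|t-\tau|-(t-k)_+,\qquad\mathcal T=\{t\in\mathbb N:n_t>0\},\qquad N=|\mathcal T|\ge1,
\]
so that $\sum_{t\in\mathcal T}n_t=C_k(n)>M$. Take either version of the hard family, with $O=G^\top$.

The closed loop up to time $k$ can be simulated with queries to $G$. In version (A), an adjoint call needs one forward query, while a call of the dynamics or a step of the plant needs one backward query. In version (B), only the projection involves $G$:
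\[
\Pi_\U[(a,w',w'')]=\bigl(a,\ \tfrac12(w'+Gw''),\ \tfrac12(G^\top w'+w'')\bigr).
\]
In both versions, at most $M$ forward queries are made after $d$ is revealed.

From the inputs actually applied up to time $k$, form for $t\in\mathcal T$
\[
\hat g_t=
\begin{cases}
-(Fw_t+\delta^2b_t^{(0)})/\omega_{t,t},&t\le k,\\[2pt]
a_k^{(t-k-1)}/\omega_{t,k},&t>k.
\end{cases}
\]
This uses backward queries only. The numerators are linear functions of $u$ of norm $O(1)$. By Lemma~\ref{lem:hard}, the optimal input would give $\hat g_t=g_t$, and by Lemma~\ref{lem:identity}, $\|u-\nu^\star\|\le\sqrt{2\Reg}$. Therefore
\[
\|v_t-(I-\rho G)\hat g_t\|\le2\|\hat g_t-g_t\|\le c_5\,n^{9/2}\rho^{\,n_t-n}\sqrt{\Reg}.
\]
Multiply these inequalities over $t\in\mathcal T$. Whenever \eqref{eq:volume} holds,
\[
\bigl(c_5\,n^{9/2}\rho^{-n}\sqrt\Reg\bigr)^N\rho^{C_k(n)}\ge\tfrac12(1-\rho)^N\rho^{M+N}.
\]
As $M<C_k(n)$, it follows that $c_5n^{9/2}\sqrt\Reg\ge\frac12(1-\rho)\rho^{n+1}$. Moreover, $q/2\le\rho\le q$ and $\rho^n\ge q^n/2$. Hence $\Reg\ge c\,n^{-9}q^{2n}$.

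For a deterministic controller, Lemma~\ref{lem:volume} supplies such a problem with $D=O(n^2+\tau+W_{\rm off})$, and $n_x=(3n+3)D$. For a randomized controller and large $D$, the bound holds with probability at least $1/2$ over the problem and the seed. Since $\Reg\ge0$, averaging gives a fixed problem with the stated expectation.
\end{proof}

\begin{remark}
In version (B), the Riccati matrix and all condensed matrices are available for free. The bound therefore applies to the schemes of \cite{source,liao} with $W_k=N_k\ell_k$, for any horizons $N_k$, iteration counts $\ell_k$ and warm starts. It does not apply when $A$, $B$ and $\U$ are all given explicitly, or when the dimension is small enough for the controller to identify them.
\end{remark}

\section{An Optimal Diminishing Horizon Scheme}

The proof above asks for $n_t$ units on behalf of stage $t$ by time $k$. We now show that this is enough. Call the evaluation of \eqref{eq:stage} at stage $t$ and at the iterate $\lambda^j$ of \eqref{eq:iter} the \emph{cell} $(j,t)$. For a given $n$, define the increasing sets
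\[
\mathcal G_k=\{(j,t)\in\mathbb N^2:\ |t-\tau|\le j<n-(t-k)_+\},\qquad|\mathcal G_k|=C_k(n).
\]

\begin{lemma}\label{lem:cells}
The cells of $\mathcal G_k$ can be evaluated in order of increasing $j$, at one unit each, without evaluating any other cell. They determine $\xi_k(\lambda^{n-1})$ and $s_k(\lambda^{n-1})$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual} and induction, $\lambda_t^j=0$ when $|t-\tau|\ge j$. So all cells with $j<|t-\tau|$ vanish. Cell $(j,t)$ needs $\lambda_t^j$ and $\lambda_{t+1}^j$, and thus only cells $(i,t')$ with $i<j$ and $|t'-t|\le1$. If $(j,t)\in\mathcal G_k$, these satisfy
\[
i<n-1-(t-k)_+\le n-(t'-k)_+,
\]
so each lies in $\mathcal G_k$ or vanishes. Likewise, cell $(n-1,k)$ lies in $\mathcal G_k$ or vanishes.
\end{proof}

\begin{algorithm}
\caption{Scheduled dual sweeps}\label{alg}
\begin{algorithmic}[1]
\State Set $n=n(W)-m$, with $m$ from Lemma~\ref{lem:feedback}
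\State List the cells of $\mathcal G_0,\ \mathcal G_1\setminus\mathcal G_0,\ \dots$, each set in order of increasing $j$
\For{$k=0,1,\dots$}
\State Evaluate the next $W_k-m\,\mathbf 1[k>\tau-n]$ cells of the list, or all that remain
\State If $k\le\tau-n$, apply $u_k=0$; otherwise apply \eqref{eq:law} with $\lambda=\lambda^{n-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is $W_{\min}$, depending only on $(\mu,L,r)$, such that for every $\tau$ and every schedule with $W_k\ge W_{\min}$ for all $k$, Algorithm~\ref{alg} is a deterministic controller with schedule $W$ and no offline calls. With the coefficients of Lemma~\ref{lem:iter} for the respective class, it guarantees
\[
\Reg\le c\,q^{2n(W)}\ \text{ on }\Pc_0,\qquad
\Reg\le c\,(1-\kappa^{-1/2})^{2n(W)}\le c\,q^{n(W)}\ \text{ on }\Pc .
\]
\end{theorem}

\begin{proof}
Since $C_k(n)\le n^2$, we have $n(W)\ge\lfloor\sqrt{W_{\min}}\rfloor$. Choose $W_{\min}\ge m$ so large that $n\ge1$ and that Lemma~\ref{lem:iter} gives $\|\lambda^{n-1}-\lambda^\star\|\le\varepsilon_0$.

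We check that $\mathcal G_k$ is complete at time $k$. Let $k\le\tau+n$ and $I_k=\{t\in\mathbb N:\tau-n<t\le k\}$. Up to time $k$, the algorithm reserves $m|I_k|$ units for \eqref{eq:law}. For each $t\in I_k$, the $t$-th term of $C_k(n+m)$ exceeds that of $C_k(n)$ by $m$. Hence
\[
\sum_{i\le k}W_i-m|I_k|\ge C_k(n+m)-m|I_k|\ge C_k(n).
\]
For $k>\tau+n$, no new cells are needed.

By Lemma~\ref{lem:cells}, the data of \eqref{eq:law} are therefore available in time. For $k\le\tau-n$, both cell $(n-1,k)$ and $x_k$ vanish, so $u_k=0$ agrees with \eqref{eq:law}. Lemmas~\ref{lem:iter} and~\ref{lem:feedback} give $\Reg\le c\,\theta^{2(n-1)}$, and $n-1$ differs from $n(W)$ by a constant. Finally, $(1-\kappa^{-1/2})^2\le q$.
\end{proof}

Let $\Reg^\star(W)$ be the infimum, over all controllers with schedule $W$, of the worst-case expected incurred suboptimality on $\Pc_0$. The two theorems give the main result.

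\begin{corollary}\label{cor:main}
For every $\tau$ and every schedule with $W_k\ge W_{\min}$ for all $k$,
\[
c_6\,(n(W)+1)^{-9}\,q^{2n(W)}\le\Reg^\star(W)\le c_7\,q^{2n(W)}.
\]
\end{corollary}

Consider now regulation, $\tau=0$. For $k\ge1$,
\begin{equation}\label{eq:sweep}
\mathcal G_k\setminus\mathcal G_{k-1}=\{(n-1-i,\ k+i):\ 0\le i<N_k\},\qquad N_k=\Bigl\lceil\frac{(n-k)_+}2\Bigr\rceil .
\end{equation}
In order of increasing $j$, these cells form one backward sweep over the next $N_k$ stages. Counting cells gives
\begin{equation}\label{eq:C0}
C_0(n)=\Bigl\lfloor\frac{(n+1)^2}4\Bigr\rfloor,\qquad
C_k(n)=\frac{n(n+1)}2-\Bigl\lfloor\frac{(n-k)_+^2}4\Bigr\rfloor .
\end{equation}

\begin{corollary}\label{cor:dim}
Let $\tau=0$, let $\varepsilon>0$ be small, and put $n_\varepsilon=\lceil\ln(1/\varepsilon)/(2\ln(1/q))\rceil$. Every schedule with $\Reg^\star(W)\le\varepsilon$ satisfies
\begin{equation}\label{eq:necessary}
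\sum_{i\le k}W_i\ge\frac{n_\varepsilon^2}2-\frac{(n_\varepsilon-k)_+^2}4-O(n_\varepsilon\ln n_\varepsilon)\qquad\text{for all }k.
\end{equation}
For some $n=n_\varepsilon+O(1)$, the diminishing horizon schedule
\[
W_0=W_{\min}+\lfloor(n+1)^2/4\rfloor,\qquad W_k=W_{\min}+\lceil(n-k)_+/2\rceil\quad(k\ge1)
\]
has $\Reg^\star(W)\le\varepsilon$. It meets \eqref{eq:necessary} with equality, up to the error term, for all $k\le n_\varepsilon$ at once.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} forces $n(W)\ge n_\varepsilon-O(\ln n_\varepsilon)$, and \eqref{eq:C} and \eqref{eq:C0} give \eqref{eq:necessary}. The stated schedule has cumulative budget $C_k(n)+(k+1)W_{\min}$. So $n(W)\ge n$, and Theorem~\ref{thm:upper} applies.
\end{proof}

A controller that does all of its planning at time $0$, and spends $W_{\min}$ afterwards, needs a peak budget of $n_\varepsilon^2/2$ to leading order. The diminishing horizon lowers this to $n_\varepsilon^2/4$ with the same total, and \eqref{eq:necessary} shows that nothing lower is possible. Preview changes the order of the peak.

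\begin{corollary}\label{cor:const}
Let $n\ge1$. A constant schedule $W_k=W_0$ has $n(W)\ge n$ if and only if $W_0\ge\bar W:=\max_kC_k(n)/(k+1)$, where
\[
\bar W=\tau(n-\tau)+\Bigl\lfloor\frac{(n-\tau+1)^2}4\Bigr\rfloor\ \text{ if }\tau<n,\qquad
\frac{n^2}{\tau+n}\le\bar W\le\frac{n^2}\tau\ \text{ if }\tau\ge n.
\]
In particular, for $\tau=0$ we have $\Reg^\star(W)=q^{4\sqrt{W_0}+O(\ln W_0)}$ as $W_0\to\infty$.
\end{corollary}

\begin{proof}
The increment $C_k(n)-C_{k-1}(n)$ counts stages $t$ in $[k,k+n)$, so it is at most $n$. For $\tau<n$, direct summation shows that the stated expression is $C_0(n)$. It is at least $n$, so the maximum is attained at $k=0$. For $\tau\ge n$, we have $C_k(n)=0$ when $k\le\tau-n$, and $C_k(n)=n^2$ when $k\ge\tau+n-1$. The second fact gives the lower bound. The upper bound follows from
\[
C_k(n)\le\min\{n^2,\ n(k-\tau+n)_+\}\le kn^2/\tau .
\]
For $\tau=0$, the formula gives $n(W)=2\sqrt{W_0}+O(1)$, and Corollary~\ref{cor:main} applies.
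\end{proof}

\section{Example}

We evaluate the formulas for $\kappa=100$ and $n=40$, so that $q=9/11$ and $q^{2n}\approx10^{-7}$. The numbers count planning cells only. They omit the feedback cost and the constants in Corollary~\ref{cor:main}.

Without preview, the whole plan consists of $820$ cells. Of these, $420$ precede the first input. The other $400$ are spent in sweeps of lengths $20,19,19,18,18,\dots,1,1$. A constant schedule must provide $420$ units at every sample to reach the same $n$.

With previews $\tau=20$ and $\tau=35$, the constant budget needed is $510$ and $184$, respectively. It is at most $40$ for $\tau=40$, and at most $10$ for $\tau=160$. A short preview thus increases the budget, because the benchmark reacts to it at once. To leading order, the most demanding preview is $\tau=n/3$, which requires $n^2/3$ units.

\section{Conclusions}

For nondegenerate input-constrained linear-quadratic problems of unrestricted dimension, accessed through first-order oracles, we determined the minimax incurred suboptimality of every budget schedule above a constant floor, up to a factor polynomial in the exponent. The schedule enters only through the comparison of its cumulative budgets with the counts $C_k(n)$. For regulation, a diminishing horizon, as proposed in \cite{source}, turns out to be optimal when it takes the form \eqref{eq:sweep}.

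Two questions remain. On degenerate problems the upper and lower exponents differ by a factor of at most two, and the exact complexity of nonquadratic minimization \cite{drori} suggests that $q$ is not attainable there. The analysis also treats a single known excitation, and the corresponding law under a stream of unannounced disturbances is left open.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:member}}

Scaling $d$ and $\U$ gives $J^\star\le1$. Here $\Sp=\mathbb R^{n_u}$, and property ii holds for small $r$. Choose $K$ with $A+BK$ Schur stable. The map
\[
\lambda\mapsto\bigl(\lambda_t-(A+BK)^\top\lambda_{t+1}\bigr)_t=\bigl(Q\xi_t+K^\top s_t\bigr)_t
\]
has a bounded inverse on $\ell^2$. This gives the lower bound in property i, and the upper bound holds for large $L$.

The admissible state-input trajectories in $\ell^2$ form a nonempty closed convex set. So there is a unique optimal one, $(x^\star,u^\star)$, and it tends to zero. Choose $t_0>\tau$ such that the unconstrained optimal inputs from $x_{t_0}^\star$ stay in a compact subset of the interior of $\U$. By the principle of optimality, these are the inputs $u_t^\star$ for $t\ge t_0$. Let $P$ be the stabilizing Riccati solution, and define
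\[
\lambda_t^\star=Px_t^\star\quad(t\ge t_0),\qquad\lambda_t^\star=Qx_t^\star+A^\top\lambda_{t+1}^\star\quad(t<t_0).
\]
For $t\ge t_0$, the Riccati equation gives $\xi_t^\star=x_t^\star$ and $s_t^\star=u_t^\star$. For $t<t_0$, we have $\xi_t^\star=x_t^\star$ by construction, and the cost with horizon $t_0$ and terminal weight $P$ has gradient $u_t^\star-s_t^\star$ with respect to $u_t$. Optimality thus gives $u_t^\star=\Pi_\U[s_t^\star]$. Hence $\nabla\Phi(\lambda^\star)=0$.

Define $\tilde\Phi$ by replacing $h(s_t)$ with $\frac12\|s_t\|^2$ for $t\ge t_0$. It agrees with $\Phi$ near $\lambda^\star$ and has an $L$-Lipschitz gradient. It is the sum of a convex function and the form
\[
\tfrac12\sum_{t\ge0}\|\xi_t\|_Q^2+\tfrac12\sum_{t\ge t_0}\|s_t\|^2 .
\]
This form controls $(\lambda_t)_{t\ge t_0}$ by property i. It controls the finitely many other entries through $\lambda_t=Q\xi_t+A^\top\lambda_{t+1}$. Thus $\tilde\Phi$ is strongly convex, and property iii holds after reducing $\mu$ and $r$. For an unstable plant with a long saturated phase, the resulting $\mu$ can be small.

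If $\Pi_\U$ is affine near each $s_t^\star$ with $t<t_0$, replace those terms $h(s_t)$ by their local quadratic expressions as well. Their Hessians lie between $0$ and $I$, so the same bounds hold and $\tilde\Phi$ is quadratic. \qed

\begin{thebibliography}{99}
\bibitem{diehl} M. Diehl, R. Findeisen, F. Allg\"ower, H. G. Bock, and J. P. Schl\"oder, ``Nominal stability of real-time iteration scheme for nonlinear model predictive control,'' \emph{IEE Proc. Control Theory Appl.}, 2005.
\bibitem{liao} D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' arXiv:2009.12294.
\bibitem{source} A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, ``On the finite-time behavior of suboptimal linear model predictive control,'' \emph{IEEE CDC}, 2023, arXiv:2305.10085.
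\bibitem{followup} A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, ``Closed-loop finite-time analysis of suboptimal online control,'' arXiv:2312.05607.
\bibitem{richter} S. Richter, C. N. Jones, and M. Morari, ``Computational complexity certification for real-time MPC with input constraints based on the fast gradient method,'' \emph{IEEE Trans. Autom. Control}, 2012.
\bibitem{codesign} B. Khusainov, E. C. Kerrigan, and G. A. Constantinides, ``Automatic software and computing hardware co-design for predictive control,'' arXiv:1710.08802.
\bibitem{musavi} N. Musavi, O. J. R. Chuy, M. Ornik, and M. T. Hale, ``Computationally constrained first-order prediction-correction approach for time-varying convex optimization,'' arXiv:2610.38820.
\bibitem{nemirovski} A. S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, 1992.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842.
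\bibitem{shamir} O. Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874.
\bibitem{richterdual} S. Richter, M. Morari, and C. N. Jones, ``Towards computational complexity certification for constrained MPC based on Lagrange relaxation and the fast gradient method,'' \emph{IEEE CDC-ECC}, 2011.
\bibitem{skj} G. Stathopoulos, M. Korda, and C. N. Jones, ``Solving the infinite-horizon constrained LQR problem using accelerated dual proximal methods,'' arXiv:1501.04352.
\bibitem{lql} Y. Li, G. Qu, and N. Li, ``Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit,'' \emph{IEEE Trans. Autom. Control}, 2021.
\bibitem{lcl} Y. Li, X. Chen, and N. Li, ``Online optimal control with linear dynamics and predictions: Algorithms and regret analysis,'' \emph{NeurIPS}, 2019.
\bibitem{sar} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' \emph{STOC}, 2018.
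\bibitem{scokaert} P. O. M. Scokaert and J. B. Rawlings, ``Constrained linear quadratic regulation,'' \emph{IEEE Trans. Autom. Control}, 1998.
\bibitem{accel} A. d'Aspremont, D. Scieur, and A. Taylor, ``Acceleration methods,'' \emph{Found. Trends Optim.}, 2021.
\bibitem{tm} B. Van Scoy, R. A. Freeman, and K. M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, 2018.
\bibitem{drori} Y. Drori and A. Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, 2022.
\end{thebibliography}

\end{document}
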